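\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\FAP}{{\rm FAP}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem*{theorem}{Theorem}

\title{Statistical significance of multi-frequency periodogram peaks:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-frequency periodogram fits a time series with $n$ sinusoids of independent
unknown frequencies. Baluev (2013b) derived its false alarm probability at a high level $z$
from the generalized Rice method. For two frequencies in a band of normalized width $W$, his
estimate is $\frac{\pi}{16}W^2e^{-z}z^2$.

We prove this result, for every $n$ and for arbitrary bands, without the theory of random
fields. The proof uses one integral identity, a first-order expansion of the least-squares
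residual, and dominated convergence. The coefficient then comes from a product of $n$ means
of a Rayleigh variable. We obtain both the upper-limit property of the estimate and, in the
absence of exact aliases, its asymptotic sharpness. We also bound the error of the uniform
phase coverage approximation, on which the closed form rests.
\end{abstract}

\section{Introduction}
Planetary systems and pulsating stars often vary with several periods at once. The
periodogram of Lomb (1976) and Scargle (1982) fits a single sinusoid, and on such data its
highest peak can be misleading. One remedy is to fit all the sinusoids together, as done by
Foster (1995) and recently by Scargle \& Wagner (2026). One then needs the false alarm
probability ($\FAP$), the chance that noise alone gives an equally good fit somewhere in the
frequency domain.

For one frequency, the estimate $\FAP(z)\lesssim We^{-z}\sqrt z$ follows from counting
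upcrossings (Davies 1987; Baluev 2008). For $n$ frequencies in a common band, Baluev (2013b,
hereafter B13) found
\begin{equation}
\FAP(z)\lesssim \frac{W^n}{n!}\prod_{k=1}^{n-1}B\Big(\frac{3k}{2},\frac32\Big)\;
e^{-z}z^{3n/2-1},
\label{target}
\end{equation}
with variants for unequal bands. The right-hand side is the leading term, as $z\to\infty$, of
an upper limit on the $\FAP$. Its coefficient is evaluated in the approximation of uniform
phase coverage (UPC), which neglects spectral leakage.

The derivation in B13 is the only one known to us. It merges the $n$ amplitudes into one,
which gives a Gaussian field of $3n-1$ variables. It then invokes the expansion of Aza\"\i s
\& Delmas (2002) for the mean number of high maxima, in the form given by Baluev (2013a).
Finally it integrates a determinant of order $3n-1$ in hyperspherical coordinates.

We work with the $n$ frequencies alone. We start from the change of measure of Siegmund \&
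Yakir (2000), a relative of the harmonic mean formula of Aldous (1989). Our
identity~(\ref{identity}), and the idea of integrating out the excess over the threshold,
belong to their method. The closest earlier argument is that of Nardi, Siegmund \& Yakir
(2008), who apply the method to smooth, approximately Gaussian fields and also obtain a
boundary term. They localize the field through a series of error estimates. They also require
a uniformly non-degenerate gradient, which fails here when one amplitude vanishes. In the
astronomical literature, Bayer \& Seljak (2020) and Robnik \& Seljak (2022) connect $p$-values
heuristically with the volume of a likelihood peak. That the leading coefficient is a volume
goes back to Hotelling (1939) and Weyl (1939).

What shortens the proof is to expand the \emph{residual vector} of the linear fit, as in the
variable projection method of Golub \& Pereyra (1973). First derivatives then suffice, and one
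explicit majorant replaces the error estimates. No maxima are counted, and vanishing
amplitudes need no separate estimate. None of the cited results is used in the proof.

Section~\ref{sec_def} defines the periodogram, and Section~\ref{sec_fap} contains the whole
proof. The next two sections are supplements. Section~\ref{sec_upc} bounds the error of UPC,
and Section~\ref{sec_ext} discusses sampling patterns and base models.

\section{Multi-frequency periodogram}
\label{sec_def}
We have $N$ measurements $x_i$ at times $t_i$, with independent Gaussian errors of known
variances $\sigma_i^2$. Under the null hypothesis, $\xi=(x_i/\sigma_i)$ is a standard Gaussian
vector in $\R^N$. Write $\langle y\rangle=\sum_i w_iy(t_i)$, where the weights
$w_i\propto\sigma_i^{-2}$ sum to one. Choose the origin of time so that $\langle t\rangle=0$,
and put $\tau=\langle t^2\rangle^{1/2}$. The effective length of the series is
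$T=\sqrt{4\pi}\,\tau$. We identify a function $y(t)$ with the vector
$(\sqrt{w_i}\,y(t_i))\in\R^N$, so that $|y|^2=\langle y^2\rangle$.

For $f=(f_1,\dots,f_n)$, let $V_f\subset\R^N$ be the space of signals
\begin{equation}
y=\sum_{k=1}^n(a_kc_k+b_ks_k),\qquad
c_k=\sqrt2\cos2\pi f_kt,\quad s_k=\sqrt2\sin2\pi f_kt.
\label{model}
\end{equation}
Let $P_f$ be the orthogonal projector onto $V_f$, and $Q_f=I-P_f$. The periodogram is half
the reduction in $\chi^2$ achieved by the fit:
\begin{equation}
Z(f)=\tfrac12|P_f\xi|^2=\tfrac12|\xi|^2-\tfrac12|Q_f\xi|^2 .
\label{pgram}
\end{equation}

Each $f_k$ ranges over a closed interval in $[0,\infty)$ of length $W_k/T>0$. These bands may
overlap in any way. Since $Z$ is symmetric, we sort each admissible tuple into increasing
order, and call the set of sorted tuples $D$. It is compact, and its boundary lies in finitely
many hyperplanes. Then
\[
\FAP(z)=\Pr\Big\{\max_{f\in D}Z(f)>z\Big\}.
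\]

As in B13, we take the fit to be non-degenerate apart from removable singularities, such as
those at $f_k=f_l$. Precisely, we assume that the rank-$2n$ projector $P_f$ extends to a
continuously differentiable function on a neighbourhood of $D$, and $V_f$ denotes its range.
This holds for even sampling and for almost every uneven sampling, once $N\ge3n$
(Section~\ref{sec_ext}).

For $y\in V_f$, let $J$ be the $N\times n$ matrix with columns $(\partial Q_f/\partial f_k)y$,
and put
\[
j(f,y)=\sqrt{\det J^{\rm T}J}.
\]
If $y$ is continued in any way to a smooth family $y(f)\in V_f$, then differentiating
$Q_fy(f)=0$ shows that the columns are
\begin{equation}
J_k=-Q_f\,\partial y/\partial f_k .
\label{columns}
\end{equation}

It remains to define UPC. This approximation discards the averages
$\langle t^pe^{2\pi i\nu t}\rangle$ for $p=0,1,2$, where $\nu$ is a sum $f_k+f_l$, or a
difference $f_k-f_l$ with $k\ne l$. By the product formulae for sines and cosines, it amounts
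to treating the $4n$ vectors
\begin{equation}
c_k,\quad s_k,\quad \tilde c_k=(t/\tau)\,c_k,\quad \tilde s_k=(t/\tau)\,s_k
\qquad(k=1,\dots,n)
\label{frame}
\end{equation}
as orthonormal.

\section{Asymptotic significance levels}
\label{sec_fap}
We prove the estimate in the following form. Only its last part involves UPC.

\begin{theorem}
Fix the sampling and the bands. With $v$ uniform on the unit sphere of $V_f$, put
\begin{equation}
A=\frac{1}{\pi^{n/2}\,\Gamma(n)}\int_D\E\,j(f,v)\,df .
\label{A}
\end{equation}
\begin{enumerate}
\item[(i)] As $z\to\infty$, $\ \FAP(z)\le(A+o(1))\,e^{-z}z^{3n/2-1}$.
\item[(ii)] Equality holds in (i) if there are no exact aliases, meaning that for almost all
$f\in D$ and almost all $v$, the vector $v$ lies in no $V_g$ with $g\in D$, $g\ne f$.
\item[(iii)] In the UPC approximation, $A$ takes the value
\begin{equation}
A_0=\Big(\frac{\sqrt\pi}{2}\Big)^{n}\,\frac{T^n\vol D}{\Gamma(3n/2)} .
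\label{A0}
\end{equation}
\end{enumerate}
\end{theorem}

\paragraph{An identity.}
Let $C$ be a compact set of positive volume on which $P_f$ is defined. Put
\[
Z_C=\max_{g\in C}Z(g),\qquad \Omega=\int_Ce^{Z(g)-Z_C}\,dg .
\]
One may think of $\Omega$ as the volume of the highest peak. The function
$e^{Z(f)-Z_C}/\Omega$ integrates to one over $C$, so
\begin{equation}
\Pr\{Z_C>z\}=\int_C\E\bigg[\frac{e^{Z(f)-Z_C}}{\Omega}\,\one\{Z_C>z\}\bigg]df .
\label{identity}
\end{equation}
For each $f\in C$, split the noise as $\xi=\rho v+r$, where $\rho v=P_f\xi$, $\rho>0$, $|v|=1$
and $r=Q_f\xi$. Then $\rho$, $v$ and $r$ are independent, $v$ is uniform on the unit sphere of
$V_f$, and $r$ is standard Gaussian in $V_f^\perp$. Write $Z(f)=\rho^2/2=z+u$. As $\rho^2$ is
$\chi^2$ with $2n$ degrees of freedom, $u$ has density $(z+u)^{n-1}e^{-z-u}/\Gamma(n)$ on
$u>-z$. Its exponential factor cancels $e^{Z(f)}$, and (\ref{identity}) becomes
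\begin{align}
\Pr\{Z_C>z\}&=\frac{e^{-z}z^{3n/2-1}}{\Gamma(n)}\int_C\E_vH\,df,
\qquad H=\E_r\int_{-z}^\infty F\,du,
\label{rep}\\
F&=\Big(1+\frac uz\Big)^{n-1}\,\frac{e^{-(Z_C-z)}\,\one\{Z_C>z\}}{z^{n/2}\,\Omega}.\nonumber
\end{align}
Everything here is controlled by the residual $Q_g\xi$. Let $m=\min_{g\in C}|Q_g\xi|$, so that
$0\le m\le|r|$. By~(\ref{pgram}),
\begin{equation}
Z_C-z=u+\tfrac12(|r|^2-m^2),\qquad
\Omega=\int_Ce^{(m^2-|Q_g\xi|^2)/2}\,dg .
\label{resid}
\end{equation}

\paragraph{The limit of $F$.}
Fix $f,v,r,u$ and let $z\to\infty$, so that $\rho\sim\sqrt{2z}$. Take $J$ and $j$ at $(f,v)$.
The set $C$ may vary with $z$, subject to two conditions:
\begin{enumerate}
\item[(a)] $\sqrt z\,\operatorname{dist}(f,\partial C)\to\infty$;
\item[(b)] if $j>0$, there is $\beta>0$ such that $|Q_gv|\ge\beta|g-f|$ for all $g\in C$ and
all large $z$.
\end{enumerate}
Substitute $g=f+h/\rho$. By (a), the range of $h$ exhausts $\R^n$. Since $Q_fv=0$ and
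$Q_fr=r$,
\begin{equation}
Q_g\xi=\rho\,(Q_g-Q_f)v+Q_gr\;\longrightarrow\;Jh+r
\label{linear}
\end{equation}
uniformly for bounded $h$.

Suppose $j>0$. Then (b) gives $|Q_g\xi|\ge\beta|h|-|r|$. This confines the minimum $m$ to
$|h|\le2|r|/\beta$, and it gives a Gaussian majorant for the integrand of $\Omega$. Hence
$m\to m_0=\min_h|Jh+r|$, and
\[
\rho^n\Omega\longrightarrow\int_{\R^n}e^{(m_0^2-|Jh+r|^2)/2}\,dh=\frac{(2\pi)^{n/2}}{j}.
\]
Put $u_0=(m_0^2-|r|^2)/2$. For $u\ne u_0$ we obtain
\begin{equation}
F\longrightarrow\pi^{-n/2}\,j\;e^{-(u-u_0)}\,\one\{u>u_0\}.
\label{limit}
\end{equation}
If $j=0$, the Gaussian integral above diverges. Then $\rho^n\Omega\to\infty$ by Fatou's lemma,
and (\ref{limit}) is again true. The limit~(\ref{limit}) integrates over $u\in\R$ to
$\pi^{-n/2}j$, whatever the value of $r$.

\paragraph{A majorant for $F$.}
Let $z\ge1$, and let $C$ be a cube of side at least $z^{-1/2}$ inside a fixed small compact
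neighbourhood of $D$. On all such cubes, $\|Q_g-Q_{g'}\|\le L\max_k|g_k-g'_k|$ with one
constant $L$. If $F\ne0$, then $|\xi|^2\ge2Z_C>z$. So $C$ contains a cube of side $1/|\xi|$
that includes a point where $|Q_g\xi|=m$. On this smaller cube $|Q_g\xi|\le m+L$, and
(\ref{resid}) gives
\[
\Omega\ge|\xi|^{-n}e^{-L|r|-L^2/2}
\]
(compare Lemma~4.3 of Nardi et al.\ 2008). Also $|\xi|^2/z\le2+2|u|+|r|^2$ and
$u\le Z_C-z\le u+|r|^2/2$. Therefore
\begin{equation}
F\le(2+2|u|+|r|^2)^{3n/2-1}\;e^{L|r|+L^2/2}\;e^{-\max(u,0)}\;\one\{u>-|r|^2/2\}.
\label{major}
\end{equation}
The right-hand side does not involve $z$, and it is integrable against $du$ and the Gaussian
law of $r$. Thus, for these cubes, $H$ is bounded by a constant. By dominated convergence,
$H\to\pi^{-n/2}j$ whenever (a) and (b) hold.

\paragraph{Proof of (i).}
Take the cubes of a grid of step $z^{-1/4}$ that meet $D$. Then
\[
\FAP(z)\le M(z):=\sum_C\Pr\{Z_C>z\}.
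\]
Apply (\ref{rep}) to each cube. Discard the points $f$ that lie outside $D$, or within
$z^{-1/3}$ of a face of their cube. Their total volume tends to zero and $H$ is bounded, so
the sum of the integrals changes by $o(1)$. At the points retained, (a) holds. So does (b),
because the cubes shrink and $Q_gv=J(g-f)+o(|g-f|)$. Hence
$(H-\pi^{-n/2}j)\,\one\{f\text{ retained}\}\to0$ for every $f\in D$ and every $v$. Bounded
convergence gives $M(z)=(A+o(1))\,e^{-z}z^{3n/2-1}$.

\paragraph{Proof of (ii).}
Apply (\ref{rep}) with $C=D$. Condition (a) holds at every interior point. If $v$ lies in no
other $V_g$, then (b) holds too: near $f$ by the same expansion, and away from $f$ by
compactness. So (\ref{limit}) holds almost everywhere, and Fatou's lemma gives
$\FAP(z)\ge(A-o(1))\,e^{-z}z^{3n/2-1}$.

\paragraph{Proof of (iii).}
We have $j(f,P_f\xi)=\rho^nj(f,v)$ and $\E\rho^n=2^{n/2}\,\Gamma(3n/2)/\Gamma(n)$. Thus
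(\ref{A}) can be written as
\begin{equation}
A=\frac{1}{(2\pi)^{n/2}\,\Gamma(3n/2)}\int_D\E\,j(f,P_f\xi)\,df .
\label{Agauss}
\end{equation}
For the signal~(\ref{model}), formula (\ref{columns}) and $2\pi\tau=\sqrt\pi\,T$ give
\begin{equation}
J_k=\sqrt\pi\,T\;Q_f(a_k\tilde s_k-b_k\tilde c_k).
\label{Jk}
\end{equation}
When the vectors~(\ref{frame}) are orthonormal, these columns are orthogonal, and
\begin{equation}
j=(\sqrt\pi\,T)^n\,K_1\cdots K_n,\qquad K_k=(a_k^2+b_k^2)^{1/2}.
\label{product}
\end{equation}
The coefficients $a_k,b_k$ of $P_f\xi$ are then independent standard Gaussian variables. The
amplitudes $K_k$ are therefore independent, each with mean $\sqrt{\pi/2}$. Substituting
in~(\ref{Agauss}) gives~(\ref{A0}). \qed

\medskip
The formulae of B13 now follow by inserting the volume of $D$. Take two frequencies first,
and let the bands overlap in an interval of length $W_{12}/T$. Sorting folds the square over
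this interval in half, so $T^2\vol D=W_1W_2-W_{12}^2/2$ and
\begin{equation}
\FAP(z)\lesssim\frac{\pi}{16}\,(2W_1W_2-W_{12}^2)\,e^{-z}z^2 .
\end{equation}
For a common band this is $\frac{\pi}{16}W^2e^{-z}z^2$.

For general $n$, the factor $T^n\vol D$ equals $W_1\cdots W_n$ for disjoint bands and $W^n/n!$
for a common band. In the latter case,
\begin{equation}
\FAP(z)\lesssim\frac{(\sqrt\pi\,W/2)^n}{n!\,\Gamma(3n/2)}\,e^{-z}z^{3n/2-1}.
\label{final}
\end{equation}
This is~(\ref{target}), because the product of beta functions there telescopes to
$\Gamma(3/2)^n/\Gamma(3n/2)$. Formula~(\ref{A0}) also covers partly overlapping bands with
$n\ge3$, which B13 leaves aside.

\section{Accuracy of the coefficient}
\label{sec_upc}
UPC fails near the diagonals $f_k=f_l$ and at peaks of the spectral window. B13 argues that
these regions are too narrow to affect the integral, and supports this by simulations. We now
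turn that argument into an inequality.

Let $\varepsilon(f)$ be the largest of the numbers $|\langle(t/\tau)^pe^{2\pi i\nu t}\rangle|$
that UPC discards, and let $\bar\varepsilon$ be its mean over $D$. The signals~(\ref{model}),
and their limits at coinciding frequencies, are the solutions of
\begin{equation}
\mathcal L_f\,y=0,\qquad \mathcal L_f=\prod_{k=1}^n\Big(\frac{d^2}{dt^2}+4\pi^2f_k^2\Big).
\label{ode}
\end{equation}
Let $\kappa$ be the least constant such that
\[
\int_{\min t_i}^{\max t_i}|y(t)|\,dt\le\kappa\,T\,\langle y^2\rangle^{1/2}
\]
for all these solutions and all $f\in D$. It measures how well a signal can hide between the
observations. We claim that, when $\kappa$ is finite,
\begin{equation}
|A/A_0-1|\le\gamma_n\,(1+\kappa^n)\,\bar\varepsilon,
\label{error}
\end{equation}
with $\gamma_n$ depending only on $n$. Let $q(f)$ be the ratio of the integrand
in~(\ref{Agauss}) to its UPC value. Since $A/A_0$ is the mean of $q$ over $D$, it suffices to
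show that $|q-1|\le\gamma_n(1+\kappa^n)\varepsilon$ at each $f$. Put $\eta=8n\varepsilon(f)$.

Suppose first that $\eta\le1/2$. The Gram matrix $G$ of the vectors~(\ref{frame}) differs from
the identity by at most $2\varepsilon$ in each entry, so its eigenvalues lie in
$[1-\eta,1+\eta]$. A combination of the $\tilde c_k,\tilde s_k$ with coefficient vector
$\theta$ thus has squared distance from $V_f$ between $(1-\eta)|\theta|^2$ and
$(1+\eta)|\theta|^2$. By~(\ref{Jk}), formula~(\ref{product}) holds up to a factor between
$(1\pm\eta)^{n/2}$. The coefficients of $P_f\xi$ are Gaussian, and their inverse covariance is
a principal $2n\times2n$ block of $G$. Their density therefore lies between the two functions
\[
(2\pi)^{-n}(1\pm\eta)^n\exp\Big[-\tfrac12(1\mp\eta)\sum_kK_k^2\Big].
\]
Integrating $K_1\cdots K_n$ against both gives
\[
\Big(\frac{1-\eta}{1+\eta}\Big)^{3n/2}\le q\le\Big(\frac{1+\eta}{1-\eta}\Big)^{3n/2},
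\]
which settles this case.

Suppose now that $\eta>1/2$. Continue a solution $y$ of~(\ref{ode}) in $f$, keeping its
initial data at $t=0$ fixed. The function
\[
Y(t)=-4\pi\int_0^t\sin\big(2\pi f_k(t-t')\big)\,y(t')\,dt'
\]
satisfies $Y''+4\pi^2f_k^2Y=-8\pi^2f_k\,y$. Differentiating~(\ref{ode}) in $f_k$ then shows
that $\mathcal L_f(\partial y/\partial f_k-Y)=0$. By~(\ref{columns}), $J_k=-Q_fY$, and so
$|J_k|\le4\pi\kappa T\langle y^2\rangle^{1/2}$. Hadamard's inequality gives
$j(f,v)\le(4\pi\kappa T)^n$, whence $q\le(8\kappa)^n\,\Gamma(3n/2)/\Gamma(n)$. As
$16n\varepsilon>1$ in this case, (\ref{error}) follows.

For example, spread $N$ equally weighted observations evenly over a fixed interval, take a
common band with $W\ge2$, and let $N\to\infty$. Sample means tend to time averages, uniformly
over the compact family of solutions with $f\in D$ and normalized initial data. By the
Cauchy--Schwarz inequality, $\limsup\kappa\le\sqrt{3/\pi}<1$. Integration by parts shows that
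the discarded averages tend to limits of size $O(\min\{1,1/(T|\nu|)\})$. Averaging over $D$,
we get
\[
\limsup_{N\to\infty}|A/A_0-1|=O(W^{-1}\log W),
\]
with a constant depending only on $n$.

\section{Sampling patterns and base models}
\label{sec_ext}
We check here that the conditions used above are mild. Call a sampling \emph{$n$-regular} if,
for every $f$, no non-zero solution of~(\ref{ode}) vanishes at all the $t_i$. A basis of
solutions with fixed initial data depends smoothly on $f$, and for such a sampling it stays
independent in $\R^N$. Hence $P_f$ is smooth, as Section~\ref{sec_def} requires, and $\kappa$
is finite by compactness.

A $2n$-regular sampling also has no exact aliases. Let the $f_k$ be distinct and positive, let
$v\in V_f$ have all $K_k\ne0$, and suppose $v\in V_g$ with $g\in D$. The two functions that
represent $v$ differ by a solution of $\mathcal L_f\mathcal L_g\,y=0$ vanishing at all the
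$t_i$, so they coincide. Every $f_k$ then occurs in $g$, and $g=f$.

Almost every sampling with $N\ge3n$ is $n$-regular. Indeed, the solutions with normalized
initial data form a family with $3n-1$ parameters, counting the frequencies. Each zero of such
a solution is a simple zero of the solution or of one of its derivatives, and simple zeros move
smoothly with the parameters. The exceptional points $(t_1,\dots,t_N)$ therefore lie in
countably many smooth images of $(3n-1)$-dimensional manifolds, which form a null set. In
particular, part (ii) applies to almost every sampling with $N\ge6n$.

Suppose instead that the times lie on a lattice of step $\Delta$ and include $2n$ consecutive
points. Following Prony, replace~(\ref{ode}) by the recurrence with characteristic polynomial
$\prod_k(X^2-2X\cos2\pi f_k\Delta+1)$. Its solutions are determined by their values at those
$2n$ points and depend smoothly on $f$. So $P_f$ is again smooth, even at the Nyquist
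frequency.

Finally, the null hypothesis may contain a linear base model, such as a free offset. One then
projects $\xi$ and $V_f$ onto the orthogonal complement of that model. The proofs of (i) and
(ii) apply unchanged, provided the new projectors satisfy the assumption of
Section~\ref{sec_def}. For a polynomial base model, B13 extends UPC by treating the
vectors~(\ref{frame}) as orthogonal to it, and $A_0$ is then unchanged as well.

\section{Conclusions}
The significance estimate of B13 follows from one identity and the linear behaviour of the
residual near a high peak. Each part of~(\ref{final}) has a simple origin. The $\chi^2$ law at
fixed frequencies supplies $e^{-z}z^{n-1}$, and the inverse volume of a peak supplies
$z^{n/2}$. The sorted frequency domain supplies $W^n/n!$. The remaining constant comes from
averaging the product of the $n$ amplitudes, since the width of a peak in each frequency is
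inversely proportional to the corresponding amplitude.

Like the main result of B13, the theorem concerns the leading term at large $z$. It gives no
rate in $z$, and we have not treated the lower-order terms for $n=2$ that B13 quotes without
derivation and finds negligible.

\end{document}
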